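# A Near-Quadratic Hardness Threshold for Minimum-Regret Stable Seating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who designs the tables can always seat $n$ agents so that no two prefer each other to their best neighbours. Glitzner showed that tables of three suffice, and suggested minimising *regret*, the worst rank of any agent's best neighbour, as a further application. We show how far this can be taken when preferences are strict and complete and all agents at a table are neighbours.

Our main result is a lower bound. Let $s$ be a sufficiently large constant, and suppose that some stable seating with tables of size $s$ has regret $O(\log^3 s)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm can guarantee regret $n/(2t)$, even if it may use tables of any size $t\le cs^2/\log^5 s$, where $c>0$ is an absolute constant.

Both parameters are nearly optimal. Regret $O((n/t)\log t)$ can be achieved on every instance. With tables of size $O(s^2\log(s/\varepsilon))$, a randomised algorithm finds a stable seating whose regret is at most the larger of $\lceil\varepsilon n\rceil$ and the optimum for tables of size $s$.

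**Keywords:** seat arrangement; stable matching; minimum regret; hardness of approximation.

## 1 Introduction

### 1.1 Motivation

Most work on seat arrangement takes the seating graph as part of the input, and most of the resulting problems are hard. Glitzner [8] instead lets the planner design the graph. He calls a seating *stable* if no two agents prefer each other to their best neighbours, and shows that a stable seating with at most three agents per table can always be found efficiently.

Stability alone may leave a guest next to the person they like least. A wedding planner would also want every guest to sit with someone from near the top of their list. The classical measure of this is regret, and the conclusion of [8] names minimum-regret stable seating as a possible application of its tools.

There are two reasons to be hopeful. A minimum-regret stable matching can be found in polynomial time whenever a stable matching exists [10]. Moreover, a designer who cannot solve the problem for one table size can order larger tables. We ask how much larger they must be, and find that the table size essentially has to be squared.

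### 1.2 Our Contributions

An *$s$-seating* is a partition of the agents into tables of size at most $s$. All agents at a table are neighbours, as in the team formation model of [8]. Preferences are strict and complete throughout. For $s\ge3$, let $\rho_s(I)$ be the minimum regret of a stable $s$-seating of an instance $I$ with $n$ agents.

> **MinRegretSeating$(s,t)$**
>
> **Input:** A preference system $I$.
>
> **Output:** A stable $t$-seating of $I$ whose regret is as small as possible compared with $\rho_s(I)$.

When $t=s$, a short reduction rules out any sublinear approximation ratio.

**Theorem 1.1.** *There is a constant $\delta>0$ such that, for every fixed $s\ge3$, it is NP-hard to distinguish $\rho_s(I)\le3$ from $\rho_s(I)\ge\delta n/s$.*

Our main theorem shows that this persists under an almost quadratic enlargement of the tables.

**Theorem 1.2.** *There are constants $c,C>0$ such that, for every sufficiently large fixed $s$, it is NP-hard under randomised reductions to distinguish between the following cases:*

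1. *$\rho_s(I)\le C\log^3 s$;*
2. *for every $t\le cs^2/\log^5s$, every $t$-seating of $I$, stable or not, has regret greater than $n/(2t)$.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm achieves regret $n/(2t)$ for such a $t$ on all instances of the first kind. The bound $n/(2t)$ is optimal up to a factor $O(\log t)$, because random tables, suitably repaired, come this close on every instance.

**Theorem 1.3.** *For every $t\ge18$, a stable $t$-seating with regret $O(\lceil (n/t)\log t\rceil)$ can be found in expected polynomial time.*

The range of $t$ is optimal up to a polylogarithmic factor as well.

**Theorem 1.4.** *Given $I$, $s\ge3$ and $0<\varepsilon\le1/2$, one can find in expected polynomial time a stable seating with tables of size $O(s^2\log(s/\varepsilon))$ and regret at most $\max\{\rho_s(I),\lceil\varepsilon n\rceil\}$. In particular, tables of size $O(s^2\log n)$ give regret at most $\rho_s(I)$.*

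Taking $\varepsilon=s^{-3}$ shows that tables of size $t=O(s^2\log s)$ beat the bound $n/(2t)$ on large instances of the first kind. So the existence of an excellent $s$-seating is of almost no use to an efficient planner until the tables have $s^{2-o(1)}$ seats, and it becomes useful immediately afterwards.

### 1.3 Related Work

**Seat arrangement and coalition formation.** Bodlaender et al. [2] and Ceylan et al. [3] study several objectives on a given seating graph, including the utility of the worst-off agent. Cseh et al. [6] study rooms of prescribed sizes in which agents care about their best or worst roommate. In these works the rooms or graph are fixed, and the stability notion is not that of [8]. We know of no earlier bounds on the trade-off between table size and regret.

**Cycle packing** is the source of our hardness. Krivelevich et al. [11] obtain lower bounds for packing directed cycles by encoding independent sets as disjoint cycles while keeping unintended cycles long. Guruswami and Lee [9] use random blow-ups with few short cycles to show that packing a fixed 2-connected $k$-vertex graph is hard to approximate within $k/\operatorname{polylog}k$. We use both ideas, together with the hardness of bounded-degree independent set [1, 4]. Seating adds a covering requirement: in a yes-instance, every agent must be attached to a cycle, using short preference lists and small tables. We meet this requirement while creating few new cycles.

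**Confluent flows**, in which each vertex forwards all its flow along one arc, underlie Theorem 1.4. Its $O(s^2\log n)$ case can also be obtained by combining our first step with the rounding theorem of Chen et al. [5]. We give a direct rounding, which yields table sizes independent of $n$ for fixed $\varepsilon$.

### 1.4 Structure of the Paper

Section 2 gives definitions and relates regret to disjoint cycles. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 lists the remaining gaps.

## 2 Formal Definitions and Preliminary Results

### 2.1 Formal Definitions

A *preference system* $I=(A,\succ)$ consists of $n\ge2$ agents, each of whom strictly ranks all the others from $1$ (best) to $n-1$. Logarithms are natural.

**Definition 2.1 (Stability and regret).** In a seating, let $f(a)$ be the best other agent at the table of $a$. If $a$ sits alone, then $f(a)$ is null and has rank $n$. Two agents $a,a'$ *block* if $a'\succ_a f(a)$ and $a\succ_{a'}f(a')$. The seating is *stable* if no pair blocks. Its *regret* is the maximum, over all agents $a$, of the rank that $a$ gives to $f(a)$.

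Removing edges from a table cannot lower the regret. Hence the second case of Theorem 1.2 also excludes paths, round tables and all other table shapes.

### 2.2 Stable Partition Background

**Theorem 2.2 (Tan [13]).** *Let $H$ be a graph in which every vertex strictly ranks its neighbours and ranks itself last. One can find in polynomial time a permutation $\Pi$, mapping each vertex to itself or to a neighbour, such that:*

- *(T1) $\Pi(a)\succeq_a\Pi^{-1}(a)$ for every vertex $a$;*
- *(T2) no edge $aa'$ has both $a'\succ_a\Pi^{-1}(a)$ and $a\succ_{a'}\Pi^{-1}(a')$.*

Cutting the cycles of $\Pi$ into short paths, as in [8], shows that stability costs at most a factor of three in table size.

**Lemma 2.3.** *Any $u$-seating can be turned in polynomial time into a stable $3u$-seating whose regret is no larger.*

*Proof.* Let $H$ be the graph of blocking pairs, and let $\Pi$ be given by Theorem 2.2. Cut each cycle of $\Pi$ of length at least two into runs of two or three consecutive agents. Each agent $a$ in a run points to an adjacent agent of that run. By (T1), this agent is at least as good as $\Pi^{-1}(a)$, and so is better than $f(a)$. Every other agent $a$ points to $f(a)$, unless it is null. The new tables are the components of the pointer graph.

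No agent is worse off. A new blocking pair would therefore be an edge of $H$, and it would violate (T2).

A component without a run lies inside an old table. A component with a run contains exactly one, and each of its agents reaches that run along old pointers. Such a component lies inside the old tables of the at most three agents of the run. ∎

### 2.3 Regret and Disjoint Cycles

Let $D$ be a loopless digraph on $n$ vertices, and fix a common order of its vertices. In the preference system $I(D)$, each agent ranks its out-neighbours first and then all remaining agents in the common order. Let $\nu_t(D)$ be the maximum number of vertex-disjoint directed cycles of length at most $t$.

**Lemma 2.4.** *Every $t$-seating of $I(D)$ has regret at least $n/t-\nu_t(D)-1$.*

*Proof.* Let $R$ be the regret. We may assume $R<n$. Each of an agent's top $R$ choices is either an out-neighbour or one of the first $R+1$ agents in the common order. At most $R+1$ tables contain one of these first agents. At any other table, every agent has an out-neighbour, so the table contains a directed cycle. There are at least $n/t$ tables, and hence $n/t\le R+1+\nu_t(D)$. ∎

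## 3 Constructing Hard Instances

### 3.1 Tables of the Same Size

Petrank [12] proved the following for some constant $\gamma>0$. Given an instance of three-dimensional matching with parts $X_0,X_1,X_2$ of size $p$, in which each element lies in at most three triples, it is NP-hard to distinguish whether there is a perfect matching or every matching has at most $(1-\gamma)p$ triples.

*Proof of Theorem 1.1.* We orient the standard gadget for partition into triangles [7]. Let $\tau\le3p$ be the number of triples. For each triple $(x_0,x_1,x_2)$ and each $i\in\mathbb Z_3$, add new vertices $u_i,v_i,w_i$ and the arcs
$$x_i\to u_i\to v_i\to x_i,\qquad v_i\to w_i\to u_i,\qquad w_i\to w_{i+1}.$$
The only directed triangles are those of the forms $x_iu_iv_i$, $w_iu_iv_i$ and $w_0w_1w_2$. A gadget contains three disjoint triangles that avoid its $x_i$. It contributes four only by using all three $x_i$, in which case all its vertices are covered. So the maximum number of disjoint triangles is $3\tau$ plus the size of a maximum matching.

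Give $x_i$ and $w_i$ colour $i$, give $u_i$ colour $i+1$, and give $v_i$ colour $i+2$. Every arc increases the colour by one, and each colour class has $p+3\tau$ vertices. Obtain $D$ by replacing each vertex of colour $0$ with a directed path on $s-2$ vertices. Then $n=s(p+3\tau)\le10sp$, all out-degrees are at most three, and the cycles of length at most $s$ correspond exactly to the triangles.

A perfect matching gives a partition of $D$ into cycles of length $s$, and hence an $s$-seating of $I(D)$ with regret at most three. A blocking pair would be a 2-cycle of $D$, so this seating is stable. In the other case, Lemma 2.4 gives $\rho_s\ge\gamma p-1$, which is at least $\gamma n/(20s)$ once $p$ is large. ∎

### 3.2 The Ring Construction

For the main theorem we reduce from the following problem, where $\alpha(G)$ is the independence number.

> **GapIndependentSet$(\Delta,g)$**
>
> **Input:** A graph $G$ with $N$ vertices and maximum degree at most $\Delta$, and a positive integer $b$.
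>
> **Question:** Is $\alpha(G)\ge gb$ (a yes-instance) or $\alpha(G)\le b$ (a no-instance)?

**Theorem 3.1 (Bhangale and Khot [1]).** *There is a constant $c_0>0$ such that, for every sufficiently large $\Delta$ and $g=\lfloor c_0\Delta/\log^2\Delta\rfloor$, this problem is NP-hard under randomised reductions.*

Since $N/(\Delta+1)\le\alpha(G)\le N$, the answer is immediate unless
$$N/(\Delta+1)\le b\le N/g,\tag{1}$$
so we assume (1).

The idea is to represent each vertex by a directed cycle, called a ring, so that disjoint rings correspond to independent sets. Rings will have length roughly $\Delta$. A no-instance will have roughly $\Delta$ times fewer disjoint short cycles than a yes-instance, so its tables must be larger by this second factor.

Let $\Delta$ be sufficiently large and $2\le g\le\Delta$. Put
$$d=\lceil3\log\Delta\rceil,\qquad k=d\Delta,\qquad q=\lceil20(\Delta/g)\log\Delta\rceil .$$
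Fix an even integer $\lambda\ge4k\Delta/g$, and put
$$T=\lfloor\lambda g/32\rfloor,\qquad K=T\bigl(2k^T+\lambda(2q+2)^T\bigr),\qquad B=10(\Delta+1)K .$$
None of these constants depends on $G$. Finally, let $h=Bb$ and $m=\lambda gh/2$. We construct a digraph $D$ in four steps.

1. **Blow-up.** Replace each vertex of $G$ by a *cloud* of $B$ vertices. Replace each edge by $d$ independent uniformly random perfect matchings between the two clouds. The resulting multigraph $G^*$ has $NB$ vertices and maximum degree at most $k$.

2. **Rings.** Create one agent for each edge of $G^*$. For each vertex $x$ of $G^*$, take the agents of the edges at $x$, add private agents until there are $k$, and join them into a directed cycle. This is the *ring* of $x$. Designate one of its agents as its *door*. Two rings meet exactly when their vertices are adjacent.

3. **Further agents.** By (1), we have created at most $kNB\le2k\Delta h\le m$ agents. Add new agents until there are exactly $m$, and call all of these agents *ordinary*. Then add $h$ disjoint directed 2-cycles, called *helper pairs*, each with a designated door.

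4. **Random arcs.** Each ordinary agent draws $q$ rings and $q$ helper pairs, independently and uniformly with replacement. It receives an arc to the door of each. Loops and repeated arcs are discarded.

The digraph $D$ has $n=m+2h$ vertices and out-degrees at most $2q+2$. It can be constructed in randomised polynomial time.

### 3.3 Seating a Yes-Instance

In a yes-instance, almost every agent can join a ring that it drew. The helper pairs ensure that no agent is left over.

**Lemma 3.2.** *If $\alpha(G)\ge gb$, then with probability at least $9/10$ the system $I(D)$ has a $2\lambda$-seating with regret at most $2q+2$.*

*Proof.* Fix an independent set of size $gb$ in $G$. Its clouds give $gh$ pairwise disjoint rings. Call these rings and the $h$ helper pairs *hosts*, so that there are at most $2gh$ hosts.

It suffices to assign each ordinary agent to a host that it drew, with at most $\lambda$ agents per host. Each host then forms a table together with those of its assigned agents that lie on no host ring. This table has at most $k+\lambda\le2\lambda$ agents, and each of them has an out-neighbour there.

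Suppose that no such assignment exists. By Hall's theorem, there are a set $Y$ of $y$ hosts and more than $\lambda y$ ordinary agents, all of whose drawn hosts lie in $Y$. Every ordinary agent draws a helper pair, so $1\le y<m/\lambda=gh/2$.

Fix such a set $Y$, and let $p_Y$ be the probability that one agent's drawn hosts all lie in $Y$. The draws of helper pairs give
$$p_Y\le(y/h)^q .$$
At least $gh/2$ host rings lie outside $Y$. By (1), they form a fraction at least $gb/(2N)\ge g/(4\Delta)$ of all rings. The draws of rings therefore give
$$p_Y\le e^{-qg/(4\Delta)}\le\Delta^{-5}.$$
Let $p_y$ be the smaller of these two bounds. The probability that Hall's condition fails with a set of $y$ hosts is at most
$$\binom{2gh}{y}\binom{m}{\lambda y}p_y^{\lambda y}\le\left(\Bigl(\frac{2egh}{y}\Bigr)^2p_y\right)^{\lambda y}.$$

If $y>h/2$, the base of this power is at most $(4eg)^2\Delta^{-5}$. If $y\le h/2$, it is at most $(2eg)^22^{2-q}$. Since $g\le\Delta$ and $2^{-q}\le\Delta^{-5}$, both are at most $16e^2\Delta^{-3}\le1/11$. Summing over $y\ge1$ bounds the failure probability by $1/10$. ∎

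### 3.4 Counting Cycles in a No-Instance

We first show that the blow-up creates no large independent set.

**Lemma 3.3.** *If $\alpha(G)\le b$, then $\alpha(G^*)<2h$ with probability at least $9/10$.*

*Proof.* Fix a set $S$ of $2h$ vertices of $G^*$, and let $x_v$ be the fraction of the cloud of $v$ that lies in $S$. Then $\sum_vx_v=2b$.

Select each vertex $v$ of $G$ independently with probability $x_v$, and delete one end of every edge whose ends were both selected. What remains is independent. Taking expectations gives
$$\sum_{uv\in E(G)}x_ux_v\ \ge\ \sum_vx_v-\alpha(G)\ \ge\ b .$$

A random perfect matching between the clouds of $u$ and $v$ has no edge inside $S$ with probability at most $(1-x_v)^{x_uB}\le e^{-Bx_ux_v}$. Hence $S$ is independent with probability at most $e^{-dBb}\le\Delta^{-3h}$. By (1), the number of choices for $S$ is at most $(eNB/(2h))^{2h}\le(2\Delta)^{2h}$. The union bound gives a failure probability of at most $(4/\Delta)^h\le1/10$. ∎

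**Lemma 3.4.** *If $\alpha(G)\le b$, then $\nu_T(D)\le4h$ with probability at least $4/5$.*

*Proof.* Consider a family of disjoint cycles of length at most $T$. No arc leaves a helper pair, so at most $h$ of the cycles contain helper agents. Disjoint rings correspond to an independent set of $G^*$, so outside the failure event of Lemma 3.3 there are fewer than $2h$ rings in the family. Two other kinds of cycle remain.

*Cycles that use only ring arcs but are not rings.* Label each arc of such a cycle with a vertex of $G^*$ whose ring contains it. The labels are not all equal. Wherever the label changes from $x$ to $x'$, the agent lies on both rings and is therefore an edge $xx'$ of $G^*$. These agents are distinct, so they form a closed trail in $G^*$. The trail contains a cycle of length at most $T$, where two parallel edges count as a cycle. Disjoint cycles of $D$ yield distinct cycles of $G^*$ in this way.

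A cycle of length $\ell\le T$ in $G^*$ is specified by a starting vertex and a sequence of $\ell$ matchings, for which there are at most $NBk^\ell$ choices. Expose its edges in order. Given that the first $\ell-1$ form a path, the last is a new edge returning to the start with probability at most $1/(B-T)\le2/B$. So the expected number of cycles of length at most $T$ in $G^*$ is at most $2NTk^T$.

*Cycles of ordinary agents that use a random arc.* Condition on Steps 1–3. Such a cycle of length $\ell$ is specified by a starting agent, a sequence of $\ell-1$ ring arcs or draws to follow, and a final draw that returns to the start. There are at most $m(2q+2)^\ell$ choices.

The last agent differs from the earlier ones, so its draws are independent of the path leading to it. An agent is the door of at most two rings, so the final draw returns to the start with probability at most $2/(NB)$. By (1), $m/(NB)\le\lambda/2$. The expected number of these cycles is therefore at most $T\lambda(2q+2)^T$.

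The two expectations sum to at most $NK\le(\Delta+1)bK=h/10$. By Markov's inequality, with probability at least $9/10$ every disjoint family has at most $h$ cycles of these two kinds. Adding the three bounds proves the lemma. ∎

### 3.5 Proof of the Main Theorem

*Proof of Theorem 1.2.* Let $\lambda=2\lfloor s/12\rfloor$ and $\Delta=\lfloor c_1s/\log^3s\rfloor$, and take $g$ from Theorem 3.1. We have $4k\Delta/g=O(\Delta\log^3\Delta)$, so the requirement $\lambda\ge4k\Delta/g$ holds if $c_1>0$ is a sufficiently small constant. With these choices,
$$T=\Theta(s^2/\log^5s)\qquad\text{and}\qquad 2q+2=O(\log^3s).$$
The reduction outputs $I(D)$.

For a yes-instance, Lemmas 3.2 and 2.3 give, with probability at least $9/10$, a stable seating with tables of size at most $6\lambda\le s$ and regret at most $2q+2$.

For a no-instance, note that $n\ge\lambda gh/2\ge16Th$. By Lemma 3.4, with probability at least $4/5$ we have $\nu_t(D)\le4h\le n/(4t)$ for all $t\le T$. Lemma 2.4 then shows that every $t$-seating has regret at least
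$$\frac{3n}{4t}-1>\frac n{2t}.$$
∎

Using the earlier gap $\Omega(\Delta/\log^4\Delta)$ of Chan [4] in place of Theorem 3.1 gives the same result with larger powers of $\log s$.

## 4 Designing Low-Regret Seatings

### 4.1 Seating the Last Few Agents

Both algorithms first seat almost everyone and then use the following observation.

**Lemma 4.1.** *Let $R\le n-1$. Suppose that all agents outside a set $F$ sit at tables of size at most $u$, and that $|F|\le R/(2u)$. Then the agents of $F$ can be added to distinct tables so that each joins one of its top $R$ choices.*

*Proof.* Each agent of $F$ has at least $R-|F|\ge R/2$ seated agents among its top $R$. These occupy at least $R/(2u)\ge|F|$ tables, so a greedy assignment succeeds. ∎

### 4.2 Random Tables

*Proof of Theorem 1.3.* If $n\le t$, use one table. Otherwise, let $m=\lfloor t/6\rfloor\ge3$ and $R=\lceil8(n/m)\log m\rceil$. Fix group sizes between $m$ and $2m-1$ that sum to $n$, and distribute the agents among the groups uniformly at random. If $R\ge n-1$, Lemma 2.3 completes the proof, so assume $R<n-1$.

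Given its group, an agent has none of its top $R$ choices there with probability at most
$$(1-R/n)^{m-1}\le m^{-4}.$$
Let $F$ be the union of the groups that contain such an agent. Then $\mathbb E|F|\le2n/m^3\le R/(8m)$, so $|F|\le R/(4m)$ with probability at least $1/2$. Repeat the experiment until this happens.

Dissolve the groups in $F$ and apply Lemma 4.1 with $u=2m-1$. This gives a $2m$-seating with regret at most $R$. Lemma 2.3 makes it stable with tables of size at most $6m\le t$. ∎

### 4.3 Quadratically Larger Tables

Let $D_r$ be the digraph in which each agent has arcs to its top $r$ choices. Greedily choose an inclusion-maximal family $\mathcal C$ of disjoint cycles of length at most $s$ in $D_r$, and let $X$ be the set of their agents.

We want to route all other agents to $X$. Introduce a variable $\phi(a,v)\ge0$ for each arc $(a,v)$ of $D_r$ with $a\notin X$. Write $\operatorname{in}(v)$ and $\operatorname{out}(v)$ for the total value entering and leaving $v$, and consider the linear system
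$$\operatorname{out}(a)=1+(1+1/s)\operatorname{in}(a)\quad(a\notin X),\qquad\operatorname{in}(v)\le3s\quad(v\in A).\tag{2}$$
The gain $1+1/s$ at each agent will pay for the rounding error.

**Lemma 4.2.** *System (2) is feasible for $r=\min\{\rho_s(I),n-1\}$.*

*Proof.* If $r=n-1$, at most one agent lies outside $X$, and the claim is immediate. Otherwise, take an $s$-seating with regret $r$, and follow the map $f$ from an agent $a\notin X$. This walk stays within one table. By maximality of $\mathcal C$, it cannot close a cycle that avoids $X$, so it reaches $X$ within $s-1$ steps.

Send one unit from $a$ along this path, multiplying it by $1+1/s$ at each intermediate agent. Summing over all $a\notin X$ satisfies the equations in (2). At most $s$ paths enter any agent, and each carries less than $e<3$. ∎

Let $u=\lceil C's^2\log(s/\varepsilon)\rceil$ for a sufficiently large absolute constant $C'$, and let $R=\lceil\varepsilon n\rceil$.

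> **Algorithm 1.** Constructs a stable seating with low regret.
>
> 1. For $r=1,2,\dots,n-1$, compute $\mathcal C$ and solve (2). Stop at the first feasible system.
> 2. Each agent in $X$ points to its successor in $\mathcal C$. Each $a\notin X$ independently points to $v$ with probability $p(a,v)=\phi(a,v)/\operatorname{out}(a)$. The components of the pointer graph are the provisional tables.
> 3. Let $F$ be the union of the provisional tables with more than $u$ agents. If $|F|>R/(2u)$, return to Step 2.
> 4. Dissolve the tables in $F$, apply Lemma 4.1, and then apply Lemma 2.3.

For a set $L$ of agents, let $Z(L)$ count the agents that reach $L$ along the random pointers of Step 2, including the agents of $L$.

**Lemma 4.3.** *Let $z=1/(6s^2)$. If $|L|\le s$, then $\mathbb E\,(1+z)^{Z(L)}\le6$.*

*Proof.* A *marked tree at $v$* is a subtree of $D_r$ directed towards its root $v$, whose other vertices lie outside $X$, together with a set of marked vertices that includes every childless vertex. Its *weight* is the product of $p$ over its arcs, times a factor $z$ for each mark.

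Let $W_j(v)$ be the total weight of the marked trees at $v$ of height at most $j$, and put $W_{-1}=0$. Decomposing a tree at its root gives
$$1+W_j(v)\le(1+z)\prod_{a\notin X}\bigl(1+p(a,v)W_{j-1}(a)\bigr).$$

We claim that $W_j(v)\le y(v)$ for all $j$, where
$$y(v)=2z\bigl(1+(1+1/s)\operatorname{in}(v)\bigr).$$
By (2), $y(a)=2z\operatorname{out}(a)$ for $a\notin X$. Hence
$$x:=\sum_{a\notin X}p(a,v)y(a)=2z\operatorname{in}(v)\le1/s .$$
By induction on $j$,
$$W_j(v)\le(1+z)e^x-1\le x+x^2+2z\le(1+1/s)x+2z=y(v),$$
which proves the claim.

Now $(1+z)^{Z(L)}$ is the sum of $z^{|S|}$ over all sets $S$ of agents that reach $L$. Mark the agents of $S$ and follow their pointers until they first meet $L$. This gives a family of disjoint marked trees with roots in $L$, and the family determines $S$. The arcs of a given family are all chosen with probability equal to the product of their $p$-values. Since $y(v)\le10zs$, we obtain
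$$\mathbb E\,(1+z)^{Z(L)}\le\prod_{v\in L}\bigl(1+y(v)\bigr)\le e^{10zs^2}=e^{5/3}<6 .$$
∎

*Proof of Theorem 1.4.* By Lemma 4.2, Step 1 stops with $r\le\rho_s(I)$. At each provisional table, every agent has one of its top $r$ choices. So the output of Algorithm 1 is stable, has tables of size at most $3(u+1)$, and has regret at most $\max\{r,R\}$. It remains to bound the number of repetitions.

Each provisional table contains a cycle of pointers. Its size is therefore $Z(L)$, where $L$ is either a cycle of $\mathcal C$ or a single agent outside $X$. There are at most $n$ such sets $L$.

Put $\mu=1/(7s^2)$, so that $e^\mu\le1+z$. Every $Z>u$ satisfies $Z\le(2/\mu)e^{\mu Z}e^{-\mu u/2}$. Lemma 4.3 now gives
$$\mathbb E|F|\le84s^2n\,e^{-u/(14s^2)}\le\frac{\varepsilon n}{4u},$$
where the last inequality holds when $C'$ is large enough. Each attempt thus passes Step 3 with probability at least $1/2$.

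For the final statement, we may assume $s\le n$ and take $\varepsilon=1/n$. ∎

## 5 Conclusion

Tables of three are enough for stability, but the freedom to design tables helps much less with regret. For large fixed $s$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, an efficient planner can do little better than random tables until the table size is nearly $s^2$. Beyond $O(s^2\log s)$, the excess regret can be made to fall exponentially in $t/s^2$. By Lemma 2.3, requiring stability affects these table sizes only by a constant factor.

Two gaps remain, besides the powers of $\log s$. First, we do not know whether the factor $\log t$ in Theorem 1.3 is necessary. Second, our algorithm matches $\rho_s(I)$ on every instance only with tables of size $O(s^2\log n)$. It would be interesting to know whether $s^{2+o(1)}$ seats suffice for this, independently of $n$.
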